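\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Diff}{D}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Riem}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pt}{\boldsymbol{\theta}}
\newcommand{\est}{\hat{\boldsymbol{\theta}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\err}{\boldsymbol{\varepsilon}}
\newcommand{\score}{\boldsymbol{s}}
\newcommand{\rem}{\boldsymbol{\rho}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bI}{\boldsymbol{I}}
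\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\FB}{\boldsymbol{F}_{\mathrm{B}}}

\begin{document}

\title{A Short Proof of the Intrinsic Bayesian Cram\'er-Rao Bound with an Explicit Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intrinsic Bayesian Cram\'er-Rao bound of Bouchard, Renaux, Ginolhac and Breloy extends the Van Trees inequality to parameters on a Riemannian manifold.
Its derivation imports a second-order expansion of the Riemannian logarithm and discards the cubic remainder.
This paper gives a short, self-contained proof under the same hypotheses.
The imported expansion is replaced by one application of the definition of curvature and one integration along a geodesic, which also yields a formula and explicit bounds for the remainder.
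We then show by an example in the hyperbolic plane that the remainder has to be part of the statement: without it, the inequality can fail for arbitrarily small errors.
\end{abstract}

\section{Introduction}

The Van Trees inequality \cite{vantrees,gill} bounds the mean squared error of any estimator by the inverse of the Bayesian Fisher information.
For a parameter on a Riemannian manifold, the error is naturally measured by the Riemannian logarithm, and curvature enters the bounds.
Results for a deterministic parameter are due to Hendriks \cite{hendriks}, Oller and Corcuera \cite{oller}, and Smith \cite{smith} (see also \cite{boumal}).
For a random parameter, Jupp \cite{jupp} treated smooth loss functions, and Sun, Lin and Liu \cite{sun} proved an intrinsic Van Trees inequality as a step towards a local asymptotic minimax theorem.

Our subject is the matrix bound of Bouchard, Renaux, Ginolhac and Breloy \cite[Theorem~3]{brgb}, which is displayed there as
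\begin{equation}
\bC+\tfrac13\bigl(\FB^{-1}R_m(\bC)+R_m(\bC)\FB^{-1}\bigr)\succeq\FB^{-1}.
\label{eq:truncated}
\end{equation}
Here $\bC$ is the error covariance, $\FB$ the Bayesian Fisher matrix, and $R_m(\bC)$ a curvature term.
The proof in \cite{brgb} expressly neglects a term of third order in the error, so \eqref{eq:truncated} is asserted up to that term.
The geometric work of that proof is contained in an expansion of the covariant derivative of the logarithm, quoted from \cite[Eqs.~(38)--(39)]{smith}.
Such expansions are commonly derived from series in normal coordinates \cite{brewin}, from Jacobi fields (cf.\ \cite{karcher}), or from Gavrilov's series for a composition of exponential maps \cite{pennec}.

This paper makes two contributions.
\begin{itemize}
\item
We prove the bound, under the hypotheses of \cite{brgb}, without any of these tools.
Both ingredients are classical.
The statistical one is the nonnegativity of a second moment, as in \cite{brgb}.
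The geometric one is the radial Riccati equation \cite{petersen}, which we derive in a few lines.
The closest treatment we know is that of Ottewill and Wardell \cite[Eq.~(3.11)]{ottewill}, who build on work of Avramidi and of D\'ecanini and Folacci, and use this equation for series and numerical computations in general relativity.
We write it for the deviation from the flat case and integrate it once.
The curvature term and the remainder can then be read off together.

\item
We determine the status of the neglected term.
It is kept in the theorem and bounded with explicit constants.
We also construct a model that satisfies all the hypotheses and violates \eqref{eq:truncated}.
The remainder-free reading of \eqref{eq:truncated} is therefore false in general, and we do not claim it.
We are not aware of an earlier counterexample.
\end{itemize}

Section~\ref{sec:background} fixes the setting, Section~\ref{sec:main} proves the bound and two corollaries, and Section~\ref{sec:example} gives the example.

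Notations: $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\bI$ is the identity.
We write $\boldsymbol{A}\succeq\bB$ when $\boldsymbol{A}-\bB$ is positive semidefinite.
A dot denotes a derivative in $t$.
The expectation $\E$ is over both the data and the parameter.

\section{Geometric and statistical background}
\label{sec:background}

\subsection{Riemannian geometry}

Let $\M$ be a smooth Riemannian manifold of dimension $d$, with distance $d_R$.
Its Levi-Civita connection and curvature tensor satisfy
\begin{equation}
[\bU,\bV]=\nabla_{\bU}\bV-\nabla_{\bV}\bU,
\qquad
\Riem(\bU,\bV)\bW=\nabla_{\bU}\nabla_{\bV}\bW-\nabla_{\bV}\nabla_{\bU}\bW-\nabla_{[\bU,\bV]}\bW.
\label{eq:defs}
\end{equation}
The logarithm $\log_{\pt}(\est)$ is the initial velocity of the minimizing geodesic that goes from $\pt$ to $\est$ in unit time.
As in \cite{brgb}, it is assumed to be well defined outside a null set.
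Precisely, $(\pt,\est)$ lies almost surely in an open set $\Dom\subset\M\times\M$ on which the logarithm is unique and smooth, and which contains, along with $(\pt,\est)$, all pairs $(\pt',\est)$ with $\pt'$ on that geodesic.
On a complete manifold, one takes the pairs that are not cut points of each other.

\subsection{Estimation error and Fisher information}

Let $f(\y,\pt)=f(\y|\pt)f_{\rm prior}(\pt)$ be the joint density of the data $\y\in\mathbb{C}^p$ and the parameter, and let $\est=\est(\y)$ be any estimator.
For fixed $\y$, the error is a vector field in the variable $\pt$:
\[
\bX(\pt)=\log_{\pt}(\est),\qquad\text{of length}\quad r=d_R(\pt,\est).
\]
Given orthonormal bases $\{\Om_i\}_{i=1}^d$ of the tangent spaces, set
\[
\err_i=\langle\bX,\Om_i\rangle,\qquad
\score_i=\Diff_{\pt}\log f[\Om_i],\qquad
\bC=\E[\err\err^T],\qquad
\FB=\E[\score\score^T].
\]
A linear map $\boldsymbol{A}$ of $T_{\pt}\M$ is identified with the matrix $\boldsymbol{A}_{i,j}=\langle\boldsymbol{A}\Om_j,\Om_i\rangle$.
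The curvature term is
\begin{equation}
(R_m(\bC))_{i,j}=\E\langle\Riem(\bX,\Om_i)\Om_j,\bX\rangle=\E\langle\Riem(\Om_j,\bX)\bX,\Om_i\rangle,
\label{eq:Rm}
\end{equation}
where the second equality is the pair symmetry of $\Riem$.
Thus $R_m(\bC)=\E[\Riem(\cdot,\bX)\bX]$.

\section{Intrinsic Bayesian Cram\'er-Rao bound}
\label{sec:main}

\subsection{Hypotheses}

We keep the five assumptions of \cite{brgb} and their numbering.

\begin{assumption}\label{as:first}
For each $\y$, the function $f(\y,\cdot)$ is absolutely continuous.
\end{assumption}
\noindent
Its only role is to provide first derivatives almost everywhere.
These vanish where $f=0$, since $f\geq0$.
Hence $\Diff_{\pt}f[\Om_j]=f\score_j$ almost everywhere, if we put $\score=\mathbf{0}$ where $f=0$.

\begin{assumption}
The bases $\{\Om_i\}$ depend smoothly on $\pt$.
\end{assumption}

\begin{assumption}
Densities on $\M$ are taken with respect to a given measure $\mu$.
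\end{assumption}
\noindent
This measure need not be the Riemannian volume.

\begin{assumption}
The matrix $\FB$ is finite and invertible.
\end{assumption}

\begin{assumption}\label{as:boundary}
For all $i$ and $j$,
$\int_{\M}\int_{\mathbb{C}^p}\langle\nabla_{\Om_j}(f\bX),\Om_i\rangle\,d\y\,\mu(d\pt)=0$.
\end{assumption}
\noindent
This replaces the boundary condition of the Euclidean theory.
Here and in the definitions of $\bC$ and $R_m(\bC)$, the integrals are understood to converge absolutely.

\subsection{Main theorem}

For $(\pt,\est)\in\Dom$, define two linear maps of $T_{\pt}\M$ by
\begin{equation}
\bB\bV=\bV+\nabla_{\bV}\bX,
\qquad
\rem=\bB-\tfrac13\Riem(\cdot,\bX)\bX.
\label{eq:B}
\end{equation}
They do not depend on the statistical model, and both vanish in Euclidean space.
Up to sign, $\rem$ is exactly the term neglected in \cite{brgb}.

\begin{theorem}[Intrinsic Bayesian Cram\'er-Rao bound]
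\label{thm:main}
Under Assumptions \ref{as:first}--\ref{as:boundary},
\begin{equation}
\bC+\tfrac13\bigl(\FB^{-1}R_m(\bC)+R_m(\bC)\FB^{-1}\bigr)
\succeq
\FB^{-1}-\bigl(\E[\rem]\FB^{-1}+\FB^{-1}\E[\rem]^T\bigr),
\label{eq:main}
\end{equation}
and $\rem=\mathcal{O}(\|\log_{\pt}(\est)\|^3)$, uniformly on compact subsets of $\Dom$.
\end{theorem}

\begin{proof}
\emph{The inequality.}
By the product rule, the integrand in Assumption~\ref{as:boundary} is the $(i,j)$ entry of $f\,(\err\score^T+\bB-\bI)$.
So $\bB$ is integrable, $\E[\err\score^T]=\bI-\E[\bB]$, and
\begin{equation}
\mathbf{0}\preceq\E\bigl[(\err-\FB^{-1}\score)(\err-\FB^{-1}\score)^T\bigr]
=\bC-\FB^{-1}+\E[\bB]\FB^{-1}+\FB^{-1}\E[\bB]^T.
\label{eq:square}
\end{equation}
This is \eqref{eq:main}, because $\E[\bB]=\frac13R_m(\bC)+\E[\rem]$.

\emph{The remainder.}
Fix $\est$, and let $\gamma:[0,r]\to\M$ be the unit-speed minimizing geodesic from $\est$ to $\pt$.
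Then $\bX(\gamma(t))=-t\dot\gamma(t)$, so $\nabla_{\dot\gamma}\bX=-\dot\gamma$.
As $\pt$ is arbitrary, this shows that $\nabla_{\bX}\bX=-\bX$ everywhere and, taking $t=0$, that $\bB=\mathbf{0}$ at $\est$.

Let $\bB(t)$ and $\bK(t)$ be the matrices of $\bB$ and $\Riem(\cdot,\dot\gamma)\dot\gamma$ in the parallel frame along $\gamma$ that ends at $\{\Om_i\}$.
Let $\bV$ be a local vector field that is parallel along $\gamma$.
On $\gamma$ we have $\nabla_{\bX}=-t\,\frac{d}{dt}$ and $[\bV,\bX]=\nabla_{\bV}\bX=(\bB-\bI)\bV$.
The definition \eqref{eq:defs} of $\Riem(\bV,\bX)\bX$ therefore reads, term by term,
\[
t^2\bK\bV=(\bI-\bB)\bV+t\dot{\bB}\bV-(\bB-\bI)^2\bV .
\]
In other words,
\begin{equation}
\frac{d}{dt}(t\bB)=t^2\bK+\bB^2,
\qquad\text{so}\qquad
\bB(t)=\frac1t\int_0^t\bigl(u^2\bK(u)+\bB(u)^2\bigr)\,du .
\label{eq:riccati}
\end{equation}
Since $\bB(0)=\mathbf{0}$, we have $\bB(t)=\mathcal{O}(t)$, which \eqref{eq:riccati} improves to $\bB(t)=\mathcal{O}(t^2)$.
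Hence
\begin{equation}
\rem=\bB(r)-\frac{r^2}{3}\bK(r)
=\frac1r\int_0^r\Bigl(t^2\bigl(\bK(t)-\bK(r)\bigr)+\bB(t)^2\Bigr)dt=\mathcal{O}(r^3).
\label{eq:remainder}
\end{equation}
The constants depend only on bounds for $r$, $\dot{\bB}$, $\bK$ and $\dot{\bK}$.
By continuity, these bounds are uniform on compact subsets of $\Dom$.
\end{proof}

\noindent
The argument is short because the geodesic starts at the estimate, where $\bB$ vanishes, and because the unknown is the derivative of the logarithm itself.
There is no need to expand the metric or the exponential map and then invert the result.
The coefficient $\frac13$ is simply $\int_0^1t^2dt$.

\begin{remark}
A second expression for the Fisher matrix, $\E[-\Diff^2_{\pt}\log f[\Om_i,\Om_j]]$, is listed in \cite{brgb} but is used in neither proof.
For positive, twice differentiable $f$, one has $-\Diff^2_{\pt}\log f[\Om_i,\Om_j]=\score_i\score_j-\Diff^2_{\pt}f[\Om_i,\Om_j]/f$.
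The two expressions thus agree exactly under the usual additional condition that $\Diff^2_{\pt}f[\Om_i,\Om_j]$ integrates to zero.
\end{remark}

The rest of the paper goes beyond the theorem of \cite{brgb}.
First, \eqref{eq:remainder} turns the order of magnitude into a numerical bound.

\begin{corollary}[Explicit remainder]
\label{cor:explicit}
Suppose that $\|\Riem(\cdot,\bU)\bU\|\leq\kappa$ and $\|(\nabla_{\bU}\Riem)(\cdot,\bU)\bU\|\leq\kappa'$ for all unit vectors $\bU$, where $\kappa>0$.
Suppose also that $\kappa r^2\leq3$ almost surely, or that the sectional curvature is nonpositive.
Under Assumptions \ref{as:first}--\ref{as:boundary},
\[
\bC+\tfrac13\bigl(\FB^{-1}R_m(\bC)+R_m(\bC)\FB^{-1}\bigr)
\succeq
\FB^{-1}-\|\FB^{-1}\|\;\E\!\left[\frac{\kappa'r^3}{6}+\frac{\kappa^2r^4}{10}\right]\bI .
\]
\end{corollary}

\begin{proof}
We have $\|\bK\|\leq\kappa$ and $\|\dot{\bK}\|\leq\kappa'$.
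It suffices to prove $\|\bB(t)\|\leq\kappa t^2/2$ on $[0,r]$, since \eqref{eq:remainder} then gives $\|\rem\|\leq\kappa'r^3/12+\kappa^2r^4/20$.

By \eqref{eq:riccati}, $\|\bB(t)\|\leq\kappa t^2/3+\mathcal{O}(t^4)$, so the desired inequality is strict for small $t>0$.
At a first positive time of equality, \eqref{eq:riccati} would give $\kappa t^2/2\leq\kappa t^2/3+\kappa^2t^4/20$, that is, $\kappa t^2\geq10/3$.
This settles the case $\kappa r^2\leq3$.

Now let $\bK\preceq\mathbf{0}$.
The matrix $\bB$ is symmetric, because $\bX=-\grad(r^2/2)$ by the Gauss lemma.
Let $\bPhi$ solve $\dot{\bPhi}=-\bB\bPhi/(2t)$ with $\bPhi(0)=\bI$.
The coefficient of this linear equation is continuous at $0$, so $\bPhi$ exists and is invertible.
By \eqref{eq:riccati},
\begin{equation}
\frac{d}{dt}\bigl(t\,\bPhi^T\bB\bPhi\bigr)=t^2\,\bPhi^T\bK\bPhi\preceq\mathbf{0},
\qquad\text{hence}\qquad \bB\preceq\mathbf{0}.
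\label{eq:sign}
\end{equation}
Since $\bB^2\succeq\mathbf{0}$, \eqref{eq:riccati} also gives $\bB(t)\succeq-(\kappa t^2/3)\bI$.
Thus $\|\bB(t)\|\leq\kappa t^2/3$.
\end{proof}

\noindent
The conclusion of \eqref{eq:sign} is the classical Hessian comparison with flat space \cite{petersen}.
It shows that the scalar bound of \cite[Corollary~2]{brgb}, obtained there by neglecting curvature, involves no approximation when the curvature is nonpositive.
Comparison arguments were used similarly for a deterministic parameter in \cite{oller}.

\begin{corollary}[Nonpositive curvature]
If the sectional curvature is nonpositive and Assumptions \ref{as:first}--\ref{as:boundary} hold, then $\E[d_R^2(\pt,\est)]\geq\tr(\FB^{-1})$.
\end{corollary}

\begin{proof}
Take the trace of \eqref{eq:square}.
We have $\tr(\bC)=\E[r^2]$, and $\tr(\E[\bB]\FB^{-1})\leq0$ by \eqref{eq:sign}, whose derivation did not use $\kappa$ or $\kappa'$.
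\end{proof}

\section{Necessity of the remainder: an example in the hyperbolic plane}
\label{sec:example}

\subsection{Data model and estimator}

Let $\M$ be the unit disc of $\mathbb{C}$ with the metric $4|d\pt|^2/(1-|\pt|^2)^2$, whose curvature is $-1$.
Let $\mu$ be its area measure, and let $\Om_j=\frac12(1-|\pt|^2)\partial_j$, where $\partial_1,\partial_2$ are the Cartesian coordinate fields.
We use the constant estimator $\est=0$.
Then $r=d_R(\pt,0)$, and $\mu(d\pt)=\sinh r\,dr\,d\varphi$ in polar coordinates.
For $\tau>0$ and $\delta\geq0$, the prior and the complex Gaussian observation are
\[
f_{\rm prior}(\pt)=q(r)=\frac{e^{-r^2/(2\tau)}}{2\pi Z(\tau)},
\qquad
\y\,|\,\pt\sim\mathcal{CN}(\delta\pt,1).
\]
Integrating the series of $\sinh$ term by term gives
\begin{equation}
Z(\tau)=\int_0^\infty e^{-r^2/(2\tau)}\sinh r\,dr
=\sum_{k\geq0}\frac{2^kk!}{(2k+1)!}\,\tau^{k+1}
=\tau+\frac{\tau^2}{3}+\frac{\tau^3}{15}+\cdots .
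\label{eq:Z}
\end{equation}

\subsection{Failure of the truncated inequality}

\begin{proposition}
This model satisfies Assumptions \ref{as:first}--\ref{as:boundary}, and $\E[r^2]=2\tau+\mathcal{O}(\tau^2)$.
For every sufficiently small $\tau>0$, inequality \eqref{eq:truncated} fails for all sufficiently small $\delta\geq0$.
\end{proposition}

\begin{proof}
The first three assumptions are clear.
The Gaussian decay of $q$ makes all the integrals below absolutely convergent.
A rotation of the disc acts on the frame by a constant rotation matrix, so $\bC=c\bI$ with $c=\frac12\E[r^2]=\tau^2Z'(\tau)/Z(\tau)$.

Since $q\bX=\tau\grad q$, the score of the prior is $\err/\tau$.
Given $\pt$, the score of the likelihood has mean zero and covariance $\frac12\delta^2(1-|\pt|^2)^2\bI$.
Hence $\FB$ is positive definite and equals $(c/\tau^2)\bI+\mathcal{O}(\delta^2)$.

After integration in $\y$, the matrix of Assumption~\ref{as:boundary} is $\tau\int\Hess q\,d\mu$.
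It is symmetric and commutes with rotations, so it is a multiple of $\bI$.
The eigenvalues of $\Hess q$ are $q''$ and $q'\coth r$, so the trace is $2\pi\tau\int_0^\infty(q'\sinh r)'\,dr=0$.
Thus Assumption~\ref{as:boundary} holds.

In curvature $-1$, the matrix of $\Riem(\cdot,\bX)\bX$ is $\err\err^T-r^2\bI$, so $R_m(\bC)=-c\bI$.
For $\delta=0$, the left side of \eqref{eq:truncated} minus its right side is therefore $(c-\frac23\tau^2-\tau^2/c)\bI$.
By \eqref{eq:Z},
\[
c=\tau+\frac{\tau^2}{3}+\frac{\tau^3}{45}+\mathcal{O}(\tau^4),
\qquad
\frac{\tau^2}{c}=\tau-\frac{\tau^2}{3}+\frac{4\tau^3}{45}+\mathcal{O}(\tau^4),
\]
and consequently
\[
c-\frac23\tau^2-\frac{\tau^2}{c}=-\frac{\tau^3}{15}+\mathcal{O}(\tau^4).
\]
This is negative for small $\tau$.
By continuity, the violation persists for small $\delta>0$.
\end{proof}

\noindent
In this example $\kappa=1$ and $\kappa'=0$, and $\|\FB^{-1}\|\,\E[r^4]\sim8\tau^3$ for $\delta=0$.
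The quartic term of Corollary~\ref{cor:explicit} thus has the correct order.

\section{Conclusion}

The intrinsic Bayesian Cram\'er-Rao bound follows from the nonnegativity of one second moment and from the identity $\frac{d}{dt}(t\bB)=t^2\bK+\bB^2$, which is the definition of curvature applied to the error field.
Integrating this identity produces the curvature correction together with its remainder.
The remainder admits explicit bounds, and the hyperbolic example shows that it cannot be omitted in general.

\begin{thebibliography}{99}

\bibitem{vantrees}
H.~L. Van Trees, \emph{Detection, Estimation, and Modulation Theory, Part I}. Wiley, 1968.

\bibitem{gill}
R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.

\bibitem{hendriks}
H.~Hendriks, ``A Cram\'er-Rao type lower bound for estimators with values in a manifold,'' \emph{J. Multivariate Anal.}, vol.~38, pp.~245--261, 1991.

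\bibitem{oller}
J.~M. Oller and J.~M. Corcuera, ``Intrinsic analysis of statistical estimation,'' \emph{Ann. Statist.}, vol.~23, pp.~1562--1581, 1995.

\bibitem{smith}
S.~T. Smith, ``Covariance, subspace, and intrinsic Cram\'er-Rao bounds,'' \emph{IEEE Trans. Signal Process.}, vol.~53, pp.~1610--1630, 2005.

\bibitem{boumal}
N.~Boumal, ``On intrinsic Cram\'er-Rao bounds for Riemannian submanifolds and quotient manifolds,'' \emph{IEEE Trans. Signal Process.}, vol.~61, pp.~1809--1821, 2013.

\bibitem{jupp}
P.~E. Jupp, ``A van Trees inequality for estimators on manifolds,'' \emph{J. Multivariate Anal.}, vol.~101, pp.~1814--1825, 2010.

\bibitem{sun}
L.~Sun, Z.~Lin, and L.~Liu, ``Toward an asymptotic efficiency theory on regular parameter manifolds,'' arXiv:2510.13703, 2025.

\bibitem{brgb}
F.~Bouchard, A.~Renaux, G.~Ginolhac, and A.~Breloy, ``Intrinsic Bayesian Cram\'er-Rao bound with an application to covariance matrix estimation,'' arXiv:2311.04748, 2023.

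\bibitem{brewin}
L.~Brewin, ``Riemann normal coordinate expansions using Cadabra,'' \emph{Class. Quantum Grav.}, vol.~26, 175017, 2009.

\bibitem{karcher}
H.~Karcher, ``Riemannian center of mass and mollifier smoothing,'' \emph{Comm. Pure Appl. Math.}, vol.~30, pp.~509--541, 1977.

\bibitem{pennec}
X.~Pennec, ``Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime,'' arXiv:1906.07418, 2019.

\bibitem{petersen}
P.~Petersen, \emph{Riemannian Geometry}, 3rd~ed. Springer, 2016.

\bibitem{ottewill}
A.~C. Ottewill and B.~Wardell, ``Transport equation approach to calculations of Hadamard Green functions and non-coincident DeWitt coefficients,'' arXiv:0906.0005, 2009.

\end{thebibliography}

\end{document}
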